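\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\Name}{\textsf{Datalog}^\circ}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\Abs}{\operatorname{Abs}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Acc}{\mathrm{Acc}}
\newcommand{\Rej}{\mathrm{Rej}}

\title{Undecidability of Absorption and of the Convergence Rate\\ of Linear $\Name$ over $p$-Stable Semirings for $p\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

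\begin{document}
\maketitle

\begin{abstract}
A commutative semiring is $p$-stable if it satisfies $1+u+\dots+u^p=1+u+\dots+u^{p+1}$. Over such a semiring, the na\"ive evaluation of a $\Name$ program with $n$ ground IDB atoms converges in $O((p+1)n)$ steps. Bounds of this kind are proved by showing that shallow derivations absorb deep ones.

We prove that, for every fixed $p\ge2$, absorption is undecidable. Given a polynomial $P$ and a monomial $M$ in nine indeterminates, no algorithm decides whether $P+M=P$ holds in all $p$-stable commutative semirings, or whether it holds in all finite ones. In particular, these semirings have an undecidable equational theory. As a consequence, no algorithm separates the linear monadic programs that converge in one step, on every database over every such semiring, from those that need $(p+1)n$ steps over some finite one. The threshold on $p$ is exact: for $p\le1$, both identities and convergence within a given number of steps are decidable. Identities in one indeterminate are decidable for every $p$.
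\end{abstract}

\section{Introduction}

$\Name$~\cite{KNPSW} adds aggregation to Datalog by interpreting rules over a commutative semiring. A program is evaluated by applying its rules until nothing changes, and $p$-stability of the semiring guarantees that this process stops. The first bound on the number of steps was exponential in the number $n$ of ground IDB atoms~\cite{KNPSW}. Im, Moseley, Ngo and Pruhs reduced it to $O(pn^3)$ for linear programs~\cite{IMNP} and to a polynomial for all programs~\cite{IMNP2}. Frisk et al.~\cite{Frisk} then proved bounds of $(2p+1)n$ and $(2p+2)n$, respectively. These are within a factor of about two of the known lower bound.

These results concern the worst program. One motivation given in~\cite{IMNP}, however, is to let a database system know in advance how many iterations a \emph{particular} program will need. This may be far fewer than in the worst case.

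To find that number one has to know when a sum of monomials \emph{absorbs} another monomial, meaning that adding the monomial leaves the sum unchanged. This point has proved delicate. An $\Omega(pn^3)$ lower bound in the conference version of~\cite{IMNP} was withdrawn, and the corrected version traces the error to the assumption that absorption needs a factor repeated $p+1$ times. The improved bounds of~\cite{Frisk} exploit a more general form of absorption. It is natural to ask for an effective criterion that covers all forms. Such a criterion would identify the best convergence bound that $p$-stability implies for a given grounded program. It would also give a normal form for provenance over $p$-stable semirings, as is available for $p=0$~\cite{DMRT}.

This paper shows that an effective criterion exists if and only if $p\le1$.

\subsection{Background}

All semirings in this paper are commutative and have $0$ and $1$. A semiring is \emph{idempotent} if $1+1=1$. We write $u^{(j)}=1+u+\dots+u^j$.

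\begin{definition}[Stability and absorption]
A semiring is \emph{$p$-stable} if $u^{(p)}=u^{(p+1)}$ for every element $u$. An element $a$ \emph{absorbs} $b$ if $a+b=a$. For $P,Q\in\N[z_1,\dots,z_k]$, we write $P\equiv_pQ$ if $P=Q$ holds for all values of the $z_i$ in all $p$-stable semirings. We say that $P$ \emph{absorbs} $Q$ if $P+Q\equiv_pP$.
\end{definition}

\begin{example}\label{ex:threshold}
Apply stability to $u+v$. For $p=1$ we find that $1+u+v$ absorbs $uv$. Each monomial used here divides the absorbed one. For $p=2$ we find that $1+u+v+u^2+2uv+v^2$ absorbs $uv^2$. Now $u^2$ does not divide $uv^2$, and it can be the larger of the two when $u$ and $v$ are themselves monomials. So a proof that a small monomial is absorbed may pass through large ones.
\end{example}

A $\Name$ program defines each IDB predicate by a finite sum of sum-products of atoms. Variables that do not occur in the head are summed over the active domain, and a database assigns semiring values to the ground EDB atoms. We assume throughout that programs contain no semiring constants and are safe: every head variable and summation variable of a sum-product occurs in one of its atoms. A program is \emph{linear} if each sum-product has at most one IDB atom.

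A program and a database over $S$ determine a polynomial map $f:S^n\to S^n$. The \emph{convergence rate} is the least $q$ for which the $q$-th and $(q+1)$-st iterates of $f$, starting from $0$, agree. A program is \emph{bounded} over $S$ if its rate is at most a constant that does not depend on the database.

Our negative results hold for a very restricted class. A \emph{single-source program} has one IDB predicate $T$, which is unary, and has the form
\[
T(X)\ \text{:-}\ (\text{a sum of sum-products of EDB atoms})+\sum_Y E(X,Y)\,T(Y).
\]

\subsection{Our Results}

An algorithm \emph{separates} two properties if it halts on every input, accepts the inputs with the first property, and rejects those with the second. If there is no such algorithm, the properties are \emph{recursively inseparable}.

\begin{theorem}\label{thm:absorb}
Fix $p\ge2$. The following properties of a polynomial $P$ and a monomial $M$ in nine indeterminates are recursively inseparable.
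\begin{enumerate}
\item[(a)] $P+M=P$ holds in every $p$-stable semiring.
\item[(b)] $P+M=P$ fails in some finite idempotent $p$-stable semiring.
\end{enumerate}
\end{theorem}

So, for $p\ge2$, every class of $p$-stable semirings that contains the finite idempotent ones has an undecidable equational theory. The universal provenance semiring $\N[z_1,\dots,z_9]/{\equiv_p}$ has no computable normal form.

The theorem also applies to the walks studied in~\cite{IMNP}. Join two vertices by internally disjoint paths, one for each occurrence of a monomial in $P$ and a longer one for $M$, with edge labels from $\{1,z_1,\dots,z_9\}$. Whether the longest walk is absorbed by the shorter ones is then undecidable.

The proof is in Section~\ref{sec:absorb}; here is the idea. Regard monomials as lattice points. Stability extends an arithmetic progression of $p+1$ absorbed points by one more point. If $p$ of them are supplied in advance, this moves the remaining one by an affine map, which simulates a step of a machine. Such steps only increase exponents, so they cannot bring the outcome of a long computation back to a small monomial $M$. For that we use the second identity of Example~\ref{ex:threshold}, which lets us retrace the computation.

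The main work is to show that nothing unintended is absorbed. We place the points on doubly ruled surfaces, glued along a hypergraph of large girth. Every application of stability then stays inside one ruling of one surface. A generic projection brings the dimension down to nine.

Our second result shows that, for $p\ge2$, an algorithm cannot even tell immediate convergence from nearly the slowest possible convergence.

\begin{theorem}\label{thm:rate}
Fix $p\ge2$. The following properties of a single-source program are recursively inseparable.
\begin{enumerate}
\item[(a)] Its convergence rate is at most $1$ on every database over every $p$-stable semiring.
\item[(b)] There is a finite idempotent $p$-stable semiring over which, for every $n\ge1$, some database with $n$ ground IDB atoms gives convergence rate at least $(p+1)n$.
\end{enumerate}
\end{theorem}

In particular, boundedness over all $p$-stable semirings is undecidable for linear monadic programs when $p\ge2$. Over the Boolean semiring it is decidable for all monadic programs~\cite{CGKV}. The paper~\cite{IMNP} also asks how convergence depends on the number of elements of the semiring. For an individual program we obtain the following.

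\begin{corollary}\label{cor:finite}
Fix $p\ge2$.
\begin{enumerate}
\item[(i)] Some single-source program has rate at most $1$ on every database over every finite $p$-stable semiring, but is unbounded over an infinite one.
\item[(ii)] There is no computable function $\beta$ with the following property: every single-source program $\Pi$ that is unbounded over some finite $p$-stable semiring has rate greater than $1$ on some database over a $p$-stable semiring with at most $\beta(\Pi)$ elements.
\end{enumerate}
\end{corollary}

Theorem~\ref{thm:rate} and Corollary~\ref{cor:finite} are proved in Section~\ref{sec:rate}. Section~\ref{sec:decidable} shows that the assumption $p\ge2$ in Theorems~\ref{thm:absorb} and~\ref{thm:rate} is necessary.

\begin{theorem}\label{thm:decidable}
For $p\le1$, the relation $\equiv_p$ is decidable. It is also decidable, given a $\Name$ program and a number $q$, whether the rate is at most $q$ on every database over every $p$-stable semiring.
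\end{theorem}

The appendix shows that $\equiv_p$ is decidable for every $p$ when there is only one indeterminate. We do not settle the case of two to eight indeterminates. Our negative results concern classes of semirings, and make no claim about any one fixed semiring.

\section{Preliminaries}

For $x\in\N^k$, let $z^x$ be the monomial with exponent vector $x$, and let $\|x\|$ be its degree. Vectors are compared coordinatewise. The set of exponent vectors occurring in $P$ is $\supp P$. Let $\Abs(P)$ be the set of $x$ such that $P$ absorbs $z^x$.

We use some standard facts about $p$-stable semirings~\cite{KNPSW,Frisk}. Since $u^{(j+1)}=1+u\,u^{(j)}$, we have $u^{(j)}=u^{(p)}$ for all $j\ge p$. Stability of $1$ gives $(p+2)b=(p+1)b$. If $a+b+c=a$, then $a=a+(p+1)(b+c)$, and hence $a+b=a$. Thus \emph{an element absorbs a sum if and only if it absorbs each summand}.

\begin{definition}[Frames and closed sets]
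A \emph{frame} is a tuple $(x;u_1,\dots,u_{p+1})$ of vectors. It is \emph{proper} if every $u_i$ is nonzero. Its \emph{apex} is $x+u_1+\dots+u_{p+1}$. Its \emph{simplex} and its \emph{punctured cube} are, respectively,
\[
\Big\{x+\sum_i a_iu_i : a\in\N^{p+1},\ \sum_i a_i\le p\Big\}
\quad\text{and}\quad
\Big\{x+\sum_{i\in I}u_i : I\subsetneq\{1,\dots,p+1\}\Big\}.
\]
A set $\cX\subseteq\N^k$ is \emph{closed} if it contains the apex of every frame of vectors in $\N^k$ whose simplex it contains.
\end{definition}

The punctured cube is part of the simplex. A closed set that contains the simplex contains $x+\sum_ia_iu_i$ for all $a\in\N^{p+1}$, by induction on $\sum_ia_i$. The next lemma is essentially the Parallel Absorption Lemma of~\cite{Frisk}.

\begin{lemma}\label{lem:rule}
$\Abs(P)$ is closed for every polynomial $P$.
\end{lemma}
\begin{proof}
Suppose the simplex lies in $\Abs(P)$, and let $U=\sum_iz^{u_i}$. Then $P$ absorbs $z^xU^{(p)}\equiv_pz^xU^{(p+1)}$. The monomial of the apex is a summand of $z^xU^{(p+1)}$.
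\end{proof}

For a finite set $F\subseteq\N^k$, let $P_F=(p+1)\sum_{x\in F}z^x$. Then $F\subseteq\Abs(P_F)$ and $P_F+P_F\equiv_pP_F$.

In the other direction, closed sets give semirings through the usual syntactic construction (see~\cite{Polak}). Write $\cX-x=\{y\in\N^k:x+y\in\cX\}$.

\begin{lemma}\label{lem:model}
Let $\cX\subseteq\N^k$ be closed, and suppose there are only finitely many sets $\cX-x$ with $x\in\N^k$. Then $\N[z_1,\dots,z_k]$ has a finite idempotent $p$-stable quotient in which $P\ne Q$ whenever $\supp P\subseteq\cX$ and $\supp Q\not\subseteq\cX$.
\end{lemma}
\begin{proof}
Let $I(P)=\{y\in\N^k:y+\supp P\subseteq\cX\}$, and identify $P$ and $Q$ when $I(P)=I(Q)$. This is a congruence, because $I(P+Q)=I(P)\cap I(Q)$ and $I(PQ)=\bigcap_{x\in\supp Q}(I(P)-x)$. The quotient is idempotent. It is finite because $I(P)=\bigcap_{x\in\supp P}(\cX-x)$. Closedness gives $I(U^{(p)})\subseteq I(U^{p+1})$ for every polynomial $U$, so the quotient is $p$-stable. Finally, $0\in I(P)$ exactly when $\supp P\subseteq\cX$.
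\end{proof}

\section{Undecidability of Absorption}\label{sec:absorb}

Fix $p\ge2$. We derive Theorem~\ref{thm:absorb} from the following lemma, whose last sentence is needed only in Section~\ref{sec:rate}.

\begin{lemma}\label{lem:main}
There are recursively inseparable sets $\Acc$ and $\Rej$ of positive integers, and a computable map from positive integers $\nu_0$ to pairs $(F,\mu)$ with $F\subseteq\N^9$ finite and $\mu\in\N^9$, such that the following hold.
\begin{enumerate}
\item If $\nu_0\in\Acc$, then every closed set containing $F$ contains $\mu$.
\item If $\nu_0\in\Rej$, then some cofinite closed set $\cX$ contains $F$ but not $\mu$. Moreover, $\cX\cup\{\mu\}$ is closed, and it contains no ray $\mu+\N u$ with $u\ne0$ and $0\le u\le\mu$.
\end{enumerate}
\end{lemma}

Theorem~\ref{thm:absorb} follows by taking $P=P_F$ and $M=z^\mu$. Apply Lemma~\ref{lem:rule} in the first case and Lemma~\ref{lem:model} in the second.

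\subsection{Running a Machine Forward and Backward}

We use the arithmetic encoding of register machines due to Minsky and Conway~\cite{Minsky,Conway}. A \emph{coset} means a set $b+q\Z$ with $b\in\Z$ and an integer $q\ge1$.

Fix a register machine with an accepting and a rejecting halting state, whose accepted and rejected inputs are recursively inseparable. Assign distinct primes to its states and registers, and let $q$ be their product. A code of a configuration is the prime of its state, times the prime of each register raised to that register's contents, times any positive integer coprime to $q$. The residue of a code modulo $q$ determines the state and which registers are zero. So it determines the next step, which multiplies the code by a rational number.

Let $D_1,\dots,D_s$ be the residue classes of the non-halting codes, and let $a_1,\dots,a_s$ be their multipliers. Then $a_rD_r\subseteq\Z$. After multiplying every $a_r$ by a large prime not dividing $q$, we may assume $a_r\ge2$. Let $D_{\rm acc}$ be the set of multiples of the prime of the accepting state. These $s+1$ cosets are pairwise disjoint.

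The \emph{run} from a positive integer $\nu_0$ is defined by $\nu_{\tau+1}=a_r\nu_\tau$ when $\nu_\tau\in D_r$. It stops when $\nu_\tau$ lies in none of $D_1,\dots,D_s$. Let $\Acc$ be the set of $\nu_0$ whose run stops in $D_{\rm acc}$, and $\Rej$ the set of those whose run stops elsewhere. These sets are recursively inseparable.

We next describe the machine by a network. It has a finite set $C$ of \emph{ports}, and it derives \emph{facts} $[c,\nu]$, where $c\in C$ and $\nu$ is a positive integer. There are two kinds of \emph{gadgets}.
\begin{itemize}
\item A \emph{wire} $(c,c',D,a)$ has a coset $D$ and a rational $a>0$ with $aD\subseteq\Z$. It derives $[c',a\nu]$ from $[c,\nu]$ whenever $\nu\in D$.
\item A \emph{gate} $(e,c,c')$ derives $[c',\nu]$ from $[e,\nu]$ and $[c,\nu]$.
\end{itemize}
Every port will have a positive rational \emph{height} $\theta(c)$ such that
\begin{equation}\label{eq:height}
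1<\frac{a\,\theta(c')}{\theta(c)}<1+\frac1p\ \text{ for wires},\qquad
1<\frac{\theta(c)}{\theta(e)}<1+\frac1p\ \text{ and }\ \theta(c')>\theta(e)\ \text{ for gates}.
\end{equation}
Only gates can pass a value to a lower port.

\medskip\noindent{\bf Construction of the network.}
Choose a rational $\rho>1$ with $\rho^2<1+1/p$, and an integer $h$ with $\rho^h>\max_ra_r$. Begin with ports $o,e_1,\dots,e_h,d_0,\dots,d_h,t$, of heights
\[
\theta(o)=1,\qquad\theta(e_l)=\rho^l,\qquad\theta(d_l)=\rho^{l+2},\qquad\theta(t)=\rho^3.
\]
The gates are $(e_l,d_l,d_{l-1})$ for $1\le l\le h$, and they satisfy~\eqref{eq:height}. For all $r$ and $l$, add the provisional wires
\[
(o,o,D_r,a_r),\quad(o,e_l,\Z,1),\quad(o,d_0,D_{\rm acc},1),\quad(d_0,d_h,a_rD_r,1/a_r),\quad(d_0,t,\Z,1).
\]
Each of them has $a\theta(c')/\theta(c)>1$. Replace each by a path of $K$ wires through new ports. The first wire of the path carries $D$ and $a$, and the others carry $\Z$ and $1$. For a large enough $K>2^{p+1}$, rational heights close to a geometric progression make every wire satisfy~\eqref{eq:height}.

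\begin{observation}\label{obs:forest}
For any set of at most $2^{p+1}$ gadgets, the incidence graph between these gadgets and the ports is a forest. In particular, two gadgets share at most one port.
\end{observation}
\begin{proof}
The gates alone form a forest. A cycle that uses a wire uses all $K$ wires of its path.
\end{proof}

Call a set of positive numbers \emph{lacunary} if any two distinct members differ by a factor of at least $2$. Let $R_c$ be the set of $\nu$ such that $[c,\nu]$ is derivable from $[o,\nu_0]$.

\begin{observation}\label{obs:network}
If $\nu_0\in\Acc$, then $\nu_0\in R_t$. If $\nu_0\in\Rej$, then every $R_c$ is finite and lacunary, and $R_c$ is empty for every $d_l$ and for every port on a path of wires leaving $d_0$, including $t$.
\end{observation}
\begin{proof}
The sets $R_o$ and $R_{e_l}$ consist of the values of the run. If the run accepts, its last value reaches $d_0$. Whenever $\nu_{\tau+1}$ reaches $d_0$, the value $\nu_\tau$ reaches $d_h$, and the gates carry it to $d_0$. So $\nu_0$ reaches $d_0$, and then $t$.

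If the run rejects, it avoids $D_{\rm acc}$, so nothing reaches any $d_l$. Every nonempty $R_c$ is then a scaled subset of the run, which is finite and lacunary because $a_r\ge2$.
\end{proof}

\subsection{Embedding the Network in Nine Dimensions}

Let $V=\Q^C\times\Q^C$, and identify $[c,\nu]$ with the point $(\delta_c,\nu\delta_c)$, where $\delta_c$ is a unit vector and $\nu\in\Q$. For a wire $(c,c',D,a)$ and a gate $(e,c,c')$, define, respectively,
\begin{align*}
w(i,\nu)&=(1-i)\,[c,\nu]+i\,[c',a\nu],\\
g(i,j,\nu)&=[e,\nu]+i\,\big([c,\nu]-[e,\nu]\big)+\tfrac j2\,\big([c',\nu]-[e,\nu]\big).
\end{align*}
The gadget in question will be clear from the context. The three ports of a gate correspond to $(i,j)=(0,0)$, $(1,0)$ and $(0,2)$.

Let $\cY^*$ consist of all $w(i,\nu)$ with $i,\nu\in\Q$, and all $g(i,j,\nu)$ with $i\in\{1-p,\dots,1\}$ and $j,\nu\in\Q$. It is a finite union of images of polynomial maps $\Q^2\to V$.

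\begin{lemma}\label{lem:project}
There is a linear map $\iota:V\to\Q^9$ with the following properties.
\begin{enumerate}
\item If $y_1,\dots,y_4\in\cY^*$ and $\iota(y_1+y_2)=\iota(y_3+y_4)$, then $y_1+y_2=y_3+y_4$. In particular, $\iota$ is injective on $\cY^*$.
\item For every gadget and every applicable function $v(\nu)$ among
\[
w(-p,\nu),\quad w(1,\nu)-w(0,\nu),\quad g(1-p,0,\nu),\quad g(1,0,\nu)-g(0,0,\nu),\quad g(0,1,\nu)-g(0,0,\nu),
\]
there are $\alpha,\alpha'\in\N^9$ with $\iota(v(\nu))=\alpha+(\nu-1)\alpha'$ for all $\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $\lambda(y',y'')=\sum_c\theta(c)y''_c$. By~\eqref{eq:height}, each $\lambda(v(\nu))$ is a positive multiple of $\nu$. So for $\iota=(\lambda,\dots,\lambda)$, all the vectors $\alpha$ and $\alpha'$ are strictly positive. This remains true on a real neighborhood of that map.

The vectors $y_1+y_2-y_3-y_4$ lie in finitely many polynomial families with eight parameters each. Over $\mathbb C$, the maps $\iota$ that kill a given nonzero vector form a subspace of codimension nine. Hence the maps that violate the first property lie in a proper algebraic subset of the space of all maps. Choose a rational map in the neighborhood but outside this subset, and clear denominators.
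\end{proof}

The map $\iota$ does not depend on $\nu_0$, so we fix it once and for all. For every positive integer $\nu$, it sends into $\N^9$ the points $w(i,\nu)$ with integer $i\ge-p$, and the points $g(i,j,\nu)$ with integers $i\ge1-p$ and $j\ge0$. Put
\[
\Lambda=\{(i,j)\in\Z^2:-p<i<0\}\cup\{(0,1)\}.
\]
We define $\mu=\iota[t,\nu_0]$. The set $F$ consists of $\iota[o,\nu_0]$ and the following points.
\begin{itemize}
\item For every wire, the points $\iota w(i,\nu)$, where $-p\le i\le-1$ and $\nu$ is one of the first $p+1$ positive members of $D$.
\item For every gate, the points $\iota g(i,j,\nu)$, where $(i,j)\in\Lambda$, $j\ge0$, $i+j\le1$ and $1\le\nu\le p+1$.
\end{itemize}

\subsection{Accepting Runs}

\begin{proof}[Proof of Lemma~\ref{lem:main}, part 1]
Let $\cX\supseteq F$ be closed. For fixed $i$ (and $j$), the points just listed form a progression of $p+1$ terms whose difference is in $\N^9$. So $\cX$ contains the corresponding points for all positive $\nu\in D$ in the case of a wire, and for all positive integers $\nu$ in the case of a gate.

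We show by induction that $\cX$ contains the image of every derivable fact. For a wire, suppose $\iota[c,\nu]\in\cX$ and $\nu\in D$. Take the frame with base $\iota w(-p,\nu)$ and $p+1$ copies of $\iota(w(1,\nu)-w(0,\nu))$. Its simplex is $\{\iota w(i,\nu):-p\le i\le0\}\subseteq\cX$, and its apex is $\iota[c',a\nu]$.

For a gate, suppose $\iota[e,\nu]$ and $\iota[c,\nu]$ are in $\cX$. Take the frame with base $\iota g(1-p,0,\nu)$, with $p-1$ copies of the unit step in $i$ and two copies of the unit step in $j$. Its simplex is given by $i\ge1-p$, $j\ge0$ and $i+j\le1$. All these pairs lie in $\Lambda$, except $(0,0)$ and $(1,0)$, which are the two premises. The apex is $\iota g(0,2,\nu)=\iota[c',\nu]$.

Observation~\ref{obs:network} now gives $\mu\in\cX$.
\end{proof}

\subsection{Rejecting Runs}

Assume $\nu_0\in\Rej$. Let $\cY\subseteq\cY^*$ consist of the following points.
\begin{itemize}
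\item The points $[c,\nu]$ with $\nu\in R_c$.
\item For every wire, the points $w(i,\nu)$ with $i\in\{-p,\dots,-1\}$ and $\nu\in D$, and those with $i\in\Z$ and $\nu\in R_c\cap D$.
\item For every gate, the points $g(i,j,\nu)$ with $(i,j)\in\Lambda$ and $\nu\in\Z$.
\end{itemize}
Let $\cY^+=\cY\cup\{[t,\nu_0]\}$. No wire leaves $t$, so $\cY^+$ has the same description as $\cY$, with $R_t=\emptyset$ replaced by $\{\nu_0\}$. In the next three lemmas, $Y$ denotes either $\cY$ or $\cY^+$.

The \emph{support} of a point of $Y$ is the set of ports at which its first component is nonzero. The entries of that component sum to $1$. For a gadget $\Gamma$, let $\sigma_\Gamma$ be the diagonal map that multiplies the coordinate $c'$ by $a$ if $\Gamma$ is a wire, and the identity if $\Gamma$ is a gate. By Observation~\ref{obs:forest}, a support with two or more ports determines its gadget. Consequently, every point of $Y$ supported in $\Gamma$ has the form
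\[
\langle\gamma,\nu\rangle=(\gamma,\ \nu\,\sigma_\Gamma\gamma),\qquad\text{where $\gamma$ is supported in $\Gamma$ and }\sum_c\gamma_c=1 .
\]
Fixing either $\gamma$ or $\nu$ gives an affine subspace, which we call a \emph{slice} of $\Gamma$. Our first goal is to confine each punctured cube to one slice.

\begin{lemma}\label{lem:rigid}
Consider a frame in $V$ and linear maps $\phi,\psi$ on $V$ such that no $u_i$ is killed by both. If $\phi(y)\otimes\psi(y)$ agrees with a linear function of $y$ on the punctured cube, then $\phi$ or $\psi$ is constant on the punctured cube.
\end{lemma}
\begin{proof}
Since $p+1\ge3$, the punctured cube contains $x$, $x+u_i$, $x+u_j$ and $x+u_i+u_j$ for $i\ne j$. Taking the second difference over these points gives
\[
\phi(u_i)\otimes\psi(u_j)+\phi(u_j)\otimes\psi(u_i)=0 .
\]
If some $\phi(u_i)=0$, then $\psi(u_i)\ne0$, so every $\phi(u_j)=0$. The same holds with $\phi$ and $\psi$ exchanged. Otherwise, choose linear functionals $\xi$ and $\zeta$ that vanish at none of the $\phi(u_i)$ and none of the $\psi(u_i)$, respectively. The nonzero numbers $r_i=\zeta(\psi(u_i))/\xi(\phi(u_i))$ satisfy $r_i+r_j=0$ for all $i\ne j$. This is impossible for three indices.
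\end{proof}

\begin{lemma}\label{lem:slice}
If the punctured cube of a proper frame lies in $Y$, then it lies in one slice of one gadget. Hence so do the simplex and the apex.
\end{lemma}
\begin{proof}
For each point of the punctured cube, choose a gadget containing its support. The chosen gadgets form a forest, by Observation~\ref{obs:forest}. Say that a port \emph{occurs} if it is in one of these supports.

Suppose that ports $c_1$ and $c_2$ occur but share no chosen gadget. Then there are a port $b$ and a partition of $C\setminus\{b\}$ into $C_1\ni c_1$ and $C_2\ni c_2$ such that no chosen gadget meets both parts. Indeed, take for $b$ an interior port of the path from $c_1$ to $c_2$, or any third port if there is no such path. Let $\phi$ and $\psi$ be the projections onto the coordinates, in both components, that belong to $C_1$ and to $C_2$. Then $\phi(y)\otimes\psi(y)=0$ on the punctured cube.

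If no $u_i$ is killed by both maps, Lemma~\ref{lem:rigid} makes one of them constant, say $\psi$. The constant is nonzero because $c_2$ occurs. So $\phi$ vanishes on the punctured cube, although $c_1$ occurs.

Otherwise, some $u_i$ is nonzero only at the two coordinates of $b$. The entries of its first component sum to zero, so $u_i$ is a multiple of $(0,\delta_b)$. Now a point of $Y$ whose support contains a port $c\ne b$ is determined by its first component together with the entry at $c$ of its second component. So two points of $Y$ that differ by $u_i$ both have support $\{b\}$. Apply this to the pair $x,\ x+u_i$ and to the pairs $x+u_j,\ x+u_j+u_i$ for $j\ne i$. It follows that only $b$ occurs, which is again a contradiction.

Thus any two occurring ports share a chosen gadget. In a forest, this forces all of them into one gadget $\Gamma$. The points of the punctured cube therefore have the form $\langle\gamma,\nu\rangle$. Now take
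\[
\phi(y',y'')=y',\qquad\psi(y',y'')=\sum_c(\sigma_\Gamma^{-1}y'')_c .
\]
These linear maps send $\langle\gamma,\nu\rangle$ to $\gamma$ and to $\nu$, so no $u_i$ is killed by both. Their product $\nu\gamma=\sigma_\Gamma^{-1}y''$ is linear in the point. By Lemma~\ref{lem:rigid}, $\gamma$ or $\nu$ is constant.
\end{proof}

Let $\cY_0$ be the finite set of points $g(0,j,\nu)$, over all gates $(e,c,c')$, with $\nu\in R_e$, $j\in\Z$ and $|j-1|<2^{p+1}$.

\begin{lemma}\label{lem:apex}
Suppose the punctured cube of a proper frame lies in $Y$.
\begin{enumerate}
\item The apex lies in $Y\cup\cY_0$.
\item If the whole simplex lies in $Y$, then the apex lies in $Y$.
\item The punctured cube does not contain $[t,\nu_0]$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:slice} we may work in the affine coordinates of one slice. There are three cases.

\emph{Case 1: $\gamma$ is constant.} The values of $\nu$ that give points of $Y$ form either a coset or a lacunary set. In the case of a coset, the apex is in $Y$. A lacunary set cannot contain four numbers $\nu,\ \nu+u,\ \nu+u',\ \nu+u+u'$ with $u,u'\ne0$. Indeed, the largest is attained at only one corner, and the two adjacent corners are each at most half of it. The two diagonals would then have different sums.

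\emph{Case 2: $\nu$ is constant and the gadget is a wire.} If $\nu\in R_c\cap D$, the values of $i$ that give points of $Y$ are all the integers, and the apex is in $Y$. Otherwise they form a subset of $\{-p,\dots,-1,1\}$ or of $\{0,1\}$. We show that this is impossible.

Up to translation, the subset sums of the nonzero numbers $u_1,\dots,u_{p+1}$ are those of their absolute values. Adding the absolute values one at a time, in any order, gives $p+2$ distinct sums. If there are no further sums, then all orders give the same chain, so all $|u_i|$ are equal. In that case the sums form an arithmetic progression, and each interior term arises from at least two subsets. Hence the punctured cube either has at least $p+2$ distinct points or is a progression of $p+1$ terms. For $p\ge2$, neither set above contains such a configuration.

\emph{Case 3: $\nu$ is constant and the gadget is a gate.} The sets $R_c$ and $R_{c'}$ are empty. So the pairs $(i,j)$ that give points of $Y$ form $\Lambda\cup\{(0,0)\}$ if $\nu\in R_e$, and $\Lambda$ otherwise. Let $(i^*,j^*)\in\Z^2$ be the apex, and let $\pi(i)=(i+1)(i+2)\cdots(i+p-1)$.

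A polynomial of degree at most $p$ has alternating sum zero over the $2^{p+1}$ vertices of the cube. The polynomial $i\,\pi(i)$ vanishes on the punctured cube, so $-p<i^*\le0$. If $i^*<0$, the apex is in $\Lambda$. Suppose $i^*=0$. The polynomial $(j-1)\pi(i)$ vanishes on $\Lambda$ and equals $-\pi(0)$ at $(0,0)$. Therefore $|j^*-1|$ is at most the number of other vertices located at $(0,0)$. So either $j^*=1$, or $\nu\in R_e$ and the apex is in $\cY_0$.

Now suppose the whole simplex is in $Y$. It contains $x,x+u_l,\dots,x+pu_l$ for each $l$, whereas $i$ takes only $p$ values. So $i$ is constant on the simplex. The row $i=0$ has at most two points, which is fewer than $p+1$. Hence $i^*<0$, and the apex is in $Y$.

This proves parts 1 and 2. For part 3, the only gadget containing $t$ is a wire whose source port $c$ has $R_c=\emptyset$. Both slices through $[t,\nu_0]$ are of kinds shown to be impossible in Cases 1 and 2.
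\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:main}, part 2]
Choose $N$ larger than $(p+1)\|\mu\|$, and larger than $p\|\iota(y)\|$ for every $y\in\cY_0$ with $\iota(y)\in\N^9$. For $Y\in\{\cY,\cY^+\}$, set
\[
\cX(Y)=\big(\iota(Y)\cap\N^9\big)\cup\{x\in\N^9:\|x\|\ge N\}.
\]
Let $\cX=\cX(\cY)$. It is cofinite and contains $F$. Since $\iota$ is injective on $\cY^*$, we have $\mu\notin\cX$ and $\cX(\cY^+)=\cX\cup\{\mu\}$.

We first explain how frames lift. Suppose the punctured cube of a proper frame $(x;u_1,\dots,u_{p+1})$ lies in $\iota(Y)$. Let $\tilde x$ and $\tilde x+\tilde u_i$ be the preimages in $Y$ of $x$ and $x+u_i$. We claim that the preimage of each point $x+\sum a_iu_i$ of the punctured cube is $\tilde x+\sum a_i\tilde u_i$. If $\sum a_i\ge2$, the point completes a parallelogram whose other three corners have smaller coefficient sums. So the claim follows by induction from Lemma~\ref{lem:project}(1). The same argument applies to the simplex, if it lies in $\iota(Y)$.

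To see that $\cX(Y)$ is closed, take a frame in $\N^9$ with simplex in $\cX(Y)$ and apex $y$. If some $u_i=0$, then $y$ is in the simplex. So we may assume that the frame is proper, and also that $\|y\|<N$. All points of the punctured cube are at most $y$. They therefore lie in $\iota(Y)$, and the frame lifts. By Lemma~\ref{lem:apex}(1), the lifted apex is in $Y$ or in $\cY_0$. In the latter case, every point of the simplex has norm at most $p\|y\|<N$. Then the whole simplex lifts to $Y$, and Lemma~\ref{lem:apex}(2) applies. In both cases $y\in\iota(Y)$.

Finally, suppose $\mu+\N u\subseteq\cX(\cY^+)$ with $u\ne0$ and $0\le u\le\mu$. The points $\mu,\mu+u,\dots,\mu+pu$ have norm less than $N$. They form the punctured cube of $(\mu;u,\dots,u)$. Its lift contains $[t,\nu_0]$, contrary to Lemma~\ref{lem:apex}(3).
\end{proof}

\section{Undecidability of the Convergence Rate}\label{sec:rate}

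We now turn Lemma~\ref{lem:main} into statements about programs. Given $\nu_0$, let $P=P_F$ and $M=z^\mu$. We use nullary EDB predicates $Z_1,\dots,Z_9$, a unary EDB predicate $B$, and a binary EDB predicate $E$. With the abbreviations
\[
H(X)=B(X)+\sum_YE(X,Y),\qquad G=\sum_XH(X),
\]
let $\Pi_{\nu_0}$ be the program
\[
T(X)\ \text{:-}\ P(Z_1,\dots,Z_9)\,G^{(p)}H(X)+M(Z_1,\dots,Z_9)\,B(X)+\sum_YE(X,Y)\,T(Y).
\]
Expanding the abbreviations by distributivity gives a safe single-source program. Let $T_q$ be its $q$-th iterate.

\begin{observation}\label{obs:fast}
If $P+M=P$ holds in a $p$-stable semiring $S$, then $\Pi_{\nu_0}$ has rate at most $1$ on every database over $S$.
\end{observation}
\begin{proof}
Evaluate $P$, $M$ and $G$ on the database, and let $J=PG^{(p)}$. The term $PB(x)$ is a summand of $JH(x)$, and it absorbs $MB(x)$. So $T_1(x)=JH(x)$.

Stability gives $J=P+JG$, and $P+P=P$ gives $JG+JG=JG$. Hence $J$ absorbs $JG$, and therefore each of its summands $JH(y)=T_1(y)$. It follows that the summand $JE(x,y)$ of $T_1(x)$ absorbs $E(x,y)T_1(y)$. Thus $T_2=T_1$.
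\end{proof}

\begin{lemma}\label{lem:ten}
Let $\nu_0\in\Rej$, and let $\cX$ be as in Lemma~\ref{lem:main}. Then
\[
\cX'=(\cX\times\N)\cup\big(\{\mu\}\times\{0,\dots,p-1\}\big)\subseteq\N^{10}
\]
satisfies the hypotheses of Lemma~\ref{lem:model}.
\end{lemma}
\begin{proof}
The set $\cX'-(x,j)$ is all of $\N^{10}$ when $\|x\|$ is large, and it does not depend on $j$ once $j\ge p$. So there are finitely many such sets.

Take a frame with base $(x,j)$ and directions $(u_i,j_i)$ whose simplex is in $\cX'$. Its projection to $\N^9$ has its simplex in the closed set $\cX\cup\{\mu\}$. If the apex projects into $\cX$, we are done. Otherwise it projects to $\mu$. Then $u_i\le\mu$ and $\mu+\N u_i\subseteq\cX\cup\{\mu\}$ for each $i$, so Lemma~\ref{lem:main} gives $u_i=0$ and $x=\mu$. Now $j+pj_i\le p-1$ forces $j_i=0$. So the apex equals the base, which is in $\cX'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
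If $\nu_0\in\Acc$, then $\Pi_{\nu_0}$ has property (a), by Observation~\ref{obs:fast}.

Suppose $\nu_0\in\Rej$, and take the finite semiring that Lemma~\ref{lem:model} provides for $\cX'$. On the domain $\{1,\dots,n\}$, set $Z_i=z_i$, $B(1)=1$, $E(x+1,x)=1$ for $x<n$, and $E(1,n)=z_{10}$. All other values are zero. The edges form a cycle, so $T_q(n)$ is the image of a polynomial
\[
P\cdot Q_q(z_{10})+M\sum_{j\,:\,n-1+jn<q}z_{10}^{\,j}
\]
for some $Q_q\in\N[z_{10}]$. The support of this polynomial lies in $\cX'$ exactly when $q<(p+1)n$. Hence $T_{(p+1)n-1}\ne T_{(p+1)n}$, and the rate is at least $(p+1)n$.

An algorithm separating (a) from (b) would therefore separate $\Acc$ from $\Rej$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
(i) The set of $\nu_0$ for which $P+M\equiv_pP$ is recursively enumerable, by completeness of equational logic, and it contains $\Acc$. The set of $\nu_0$ for which the identity fails in a finite $p$-stable semiring is also recursively enumerable, and it contains $\Rej$. The two sets are disjoint. By inseparability they cannot be complementary, so some $\nu_0$ lies in neither.

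For this $\nu_0$, Observation~\ref{obs:fast} applies to every finite $p$-stable semiring. However, $P+M\ne P$ for some values of the $Z_i$ in an infinite one. Use the database above with these values and with $E(1,n)=0$. Since $P+P=P$, we have $T_{n-1}(n)=P$ and $T_n(n)=P+M$ for $n\ge2$. So the rate is at least $n$.

(ii) Given such a $\beta$, test $P+M=P$ in all $p$-stable semirings with at most $\beta(\Pi_{\nu_0})$ elements. The test succeeds if $\nu_0\in\Acc$. If $\nu_0\in\Rej$, it fails, by the proof of Theorem~\ref{thm:rate} and Observation~\ref{obs:fast}. This separates the two sets.
\end{proof}

\section{Decidability When the Stability Index Is at Most One}\label{sec:decidable}

To prove Theorem~\ref{thm:decidable}, we first describe $\equiv_p$ exactly, for every $p$ and with multiplicities taken into account. We identify a finite set $U\subseteq\N^k$ with the polynomial $\sum_{u\in U}z^u$.

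Call $\cZ\subseteq\N^k$ \emph{$P$-closed} if the following holds for all $x\in\N^k$ and all $U$ with $1\le|U|\le p+1$. If, at every exponent outside $\cZ$, the coefficient of $z^xU^{(p)}$ is at most that of $P$, then $\supp(z^xU^{p+1})\subseteq\cZ$. We refer to the condition on coefficients as the \emph{premise}.

\begin{lemma}\label{lem:exact}
$\Abs(P)$ is the least $P$-closed set. Moreover, $P\equiv_pQ$ if and only if every exponent at which their coefficients differ lies in $\Abs(P)\cap\Abs(Q)$.
\end{lemma}
\begin{proof}
Let $\cZ(P)$ be the least $P$-closed set. Suppose $(x,U)$ satisfies the premise for $\Abs(P)$. Adding absorbed monomials to $P$ gives $P\equiv_pQ'+z^xU^{(p)}$ for some $Q'$. So $P$ absorbs $z^xU^{p+1}$. Thus $\Abs(P)$ is $P$-closed, and $\cZ(P)\subseteq\Abs(P)$.

Let $\hat P$ be the coefficient function of $P$, changed to $\infty$ on $\cZ(P)$. The relation $\equiv_p$ is the equivalence relation generated by the pairs
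\[
P_1=Q'+z^xW^{(p)},\qquad P_2=P_1+z^xW^{p+1},
\]
where $Q'$ and $W$ are polynomials. Each monomial of $z^xW^{p+1}$ occurs in $z^xU^{p+1}$ for some $U\subseteq\supp W$ with $|U|\le p+1$. Its exponent therefore lies in $\cZ(P_1)$. So $P_1$ and $P_2$ agree outside $\cZ(P_1)$, which makes $\cZ(P_1)$ a $P_2$-closed set. Conversely, every $P_2$-closed set is $P_1$-closed. Hence $\hat P_1=\hat P_2$.

It follows that $P\equiv_pQ$ implies $\hat P=\hat Q$. Taking $Q=P+z^x$ gives $\Abs(P)\subseteq\cZ(P)$, and the ``only if'' direction follows as well. For the ``if'' direction, both $P$ and $Q$ are equivalent to their coefficientwise maximum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decidable}]
Let $p\le1$. When a pair $(x,U)$ puts $y$ into $\Abs(P)$, we may shrink $U$ to the exponents used to form $y$. Every exponent of $z^xU^{(p)}$ is then at most $y$. So the part of $\Abs(P)$ below $y$ is computed by a finite fixpoint iteration, and it depends only on the coefficients of $P$ at the divisors of $z^y$. By Lemma~\ref{lem:exact}, $\equiv_p$ is decidable.

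Now take a program and a number $q$. For a finite domain, give each ground EDB atom its own indeterminate. The rate is always at most $q$ if and only if, for every domain and every ground IDB atom, the polynomials of iterates $q$ and $q+1$ are equivalent. By Lemma~\ref{lem:exact}, a failure is witnessed by a single monomial of one of these polynomials. Its degree has a computable bound.

By safety, every domain element used in a derivation tree occurs in one of its EDB leaves or in the program. Restrict the domain to the elements that occur in the witnessing monomial or in the program. This preserves the coefficients of all divisors of the monomial, and hence preserves the failure. So it suffices to check domains up to a computable size.
\end{proof}

\section{Related Work}

Stability has a long history in the algebraic path problem~\cite{GM}, and $p$-stable semirings are called $p$-closed in work on weighted automata~\cite{Mohri}. The convergence results of~\cite{KNPSW,IMNP,IMNP2,Frisk} use sufficient conditions for absorption. They do not address the decision problem.

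The closest undecidability result that we know is due to Galatos and St.~John~\cite{GS}. They treat a large family of equations for commutative idempotent semirings and residuated lattices, which includes the idempotent form of $p$-stability for $p\ge2$. They prove that deduction \emph{from additional relations between the generators} is undecidable, and those relations encode the machine. For their expansive equations they also remove the extra relations, using the further operations of residuated lattices. Theorem~\ref{thm:absorb} has neither extra relations nor extra operations, so the machine has to be driven by the stability law alone. Our use of lacunary sets follows their idea of running a machine on an exponential scale, where the added equation cannot interfere.

For Boolean Datalog, boundedness is undecidable in general~\cite{GMSV} and decidable for monadic programs~\cite{CGKV}. Convergence within a given number of steps is decidable there, because it is an equivalence of unions of conjunctive queries. Theorem~\ref{thm:rate} shows that even this question is undecidable over the class of $p$-stable semirings for $p\ge2$. Boundedness over semirings, chiefly $0$-stable ones, is studied in~\cite{FKR}. Containment of unions of conjunctive queries is undecidable under bag semantics~\cite{IR}, but that result concerns the order of the semiring $\N$, which is not stable.

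\appendix

\section{Decidability for One Indeterminate}

\begin{theorem}
For every $p$ and every $P\in\N[z]$, the set $\Abs(P)$ is eventually periodic. The relation $\equiv_p$ is decidable on $\N[z]$.
\end{theorem}
\begin{proof}
For $p=0$, the set $\Abs(P)$ is upward closed and Theorem~\ref{thm:decidable} applies. So assume $p\ge1$. Let $\cZ=\Abs(P)$, let $d\ge1$ bound the degree of $P$, and let $m=d!$. Let $L$ be the union of those residue classes modulo $m$ whose large members all lie in $\cZ$. We show that $\cZ'=\cZ\cap(L\cup[0,d])$ is $P$-closed. By Lemma~\ref{lem:exact} this gives $\cZ=\cZ'$, so $\cZ$ is eventually periodic.

Suppose $(x,U)$ satisfies the premise for $\cZ'$. It then satisfies the premise for $\cZ$. As in Lemma~\ref{lem:exact}, $P\equiv_pQ'+z^xU^{(p)}$ for some $Q'$, so $P$ absorbs $z^xU^j$ for every $j>p$. If $U=\{0\}$, the premise gives $x\le d$ or $x\in\cZ'$, and we are done. Otherwise let $g=\gcd U$. Then $\cZ$ contains all large members of $x+g\Z$, and it suffices to prove $x+g\Z\subseteq L$. This is immediate if some nonzero member of $U$ is at most $d$, because then $g$ divides $m$.

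In the remaining case, all exponents of $z^xU^{(p)}$ other than $x$ exceed $d$. They therefore lie in $\cZ'$, and so in $L$. Multiply the members of $U$ by $g'/g$, where $g'\equiv g\pmod m$ is large. This moves each of those exponents to a large member of its own class modulo $m$, and it leaves the coefficient at $x$ unchanged. So the premise still holds for $\cZ$, and $\cZ$ contains all large members of $x+g'\Z$.

Let $g_0=\gcd(g,m)$. By Dirichlet's theorem, there are distinct, arbitrarily large primes $\pi_1,\dots,\pi_{p+1}$ with $g_0\pi_i\equiv g\pmod m$. Fix such primes, each greater than $p+1$ and large enough that the previous paragraph applies to $g'=g_0\pi_i$. Given $y\in x+g_0\Z$, the Chinese remainder theorem provides $v$ with $1\le v\le\pi_1\cdots\pi_{p+1}$ and
\[
y-ig_0v\in x+g_0\pi_i\Z\qquad\text{for }i=1,\dots,p+1 .
\]
For large $y$, these $p+1$ points lie in $\cZ$, so Lemma~\ref{lem:rule} gives $y\in\cZ$. Since $g_0$ divides both $g$ and $m$, we conclude that $x+g\Z\subseteq x+g_0\Z\subseteq L$.

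Membership in $\cZ$ is recursively enumerable. So is non-membership, since $y\notin\cZ$ if and only if some eventually periodic $P$-closed set omits $y$. Whether a given eventually periodic set is $P$-closed is a sentence of Presburger arithmetic, because $|U|\le p+1$, and is therefore decidable. Thus membership in $\Abs(P)$ is decidable, uniformly in $P$, and Lemma~\ref{lem:exact} decides $\equiv_p$.
\end{proof}

\end{document}
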